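\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{\bf A classification of norm conditions for Gauss--Seidel and consistent-read asynchronous iterations, with an application to generalized absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} How small must the Lipschitz constant of a map be for its fixed point iteration to converge in every update order? Unbounded delays are allowed, provided that each component reads whole iterates in chronological order. For every norm on $\R^n$, this threshold is determined up to a fixed power. It is bounded below independently of $n$ exactly when the norm is within a bounded factor of a weighted $1$-norm or maximum norm. It is at least inverse polylogarithmic exactly when the norm is within a polylogarithmic factor of a weighted $p$-norm. For absolute norms, the same classification holds for the cyclic Gauss--Seidel order. For $p$-norms the threshold is found up to an absolute constant, and for the $2$-norm it is $(\pi/2+o(1))/\ln n$. Asymptotically sharp conditions for the asynchronous generalized Newton-based matrix splitting method follow.
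\end{quote}

\section{Introduction}

Let $A,B\in\R^{n\times n}$ and $c\in\R^n$. The generalized absolute value equations (GAVEs)
\begin{equation}\label{eq:gave}
Ax-B|x|=c
\end{equation}
go back to Rohn \cite{rohn} and are equivalent to the linear complementarity problem; see the survey \cite{survey}. Many solvers for \eqref{eq:gave} are fixed point iterations built from a splitting of $A$. Examples are the Picard method \cite{rhf}, the modified Newton-type method \cite{wcc} and the Newton-based matrix splitting method \cite{zwl}. Li and Chen \cite{lc} included all of them in the following generalized Newton-based matrix splitting (GNMS) method.

\begin{alg}\label{alg:gnms}
Take $\tau>0$, $A=M-N$ and $Q=Q_1-Q_2$, with $M,Q,Q_1$ nonsingular. Iterate the map $(y,x)\mapsto(y^+,x^+)$ given by
\begin{equation}\label{eq:gnms}
y^+=(1-\tau)y+\tau Q_1^{-1}(Q_2y+|x|),\qquad
x^+=M^{-1}(Nx+BQ_1y^+-BQ_2y+c).
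\end{equation}
\end{alg}

They proved convergence when $\rho(W_2)<1$, where
\begin{equation}\label{eq:W}
W_p=\begin{bmatrix}1&0\\ \|M^{-1}BQ_1\|_p&1\end{bmatrix}
\begin{bmatrix}|1-\tau|+\tau\|Q_1^{-1}Q_2\|_p&\tau\|Q_1^{-1}\|_p\\
\|M^{-1}BQ_2\|_p&\|M^{-1}N\|_p\end{bmatrix}.
\end{equation}
For the Picard method this reads $\|A^{-1}B\|_2<1$, and they remarked that it is not comparable with the condition $\rho(|A^{-1}B|)<1$ of \cite{rhf}. Both conditions make the same map a contraction, the first in the $2$-norm and the second in a weighted maximum norm. Yet only the second one still guarantees convergence if the components are updated one after another (see Example~\ref{ex:gave}). The order of the updates changes in Gauss--Seidel variants such as \cite{ggs}, and it is not under control on a parallel machine. So we ask what a contraction condition in a given norm guarantees for the following scheme.

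\begin{alg}\label{alg:async}
Given $F:\R^n\to\R^n$ and $x^0\in\R^n$, compute
\begin{equation}\label{eq:async}
x_i^{k+1}=(1-\omega_i^k)x_i^k+\omega_i^kF_i\bigl(x^{\sigma_i(k)}\bigr),\qquad i=1,\dots,n,\quad k=0,1,\dots.
\end{equation}
Here $\omega_i^k\in[0,1]$ and $\sum_k\omega_i^k=\infty$ for each $i$. The integers $\sigma_i(k)\in[0,k]$ are nondecreasing in $k$ and tend to infinity.
\end{alg}

Thus an update uses one whole earlier iterate (a \emph{consistent read}), and no component goes back to an older one. Neither the delays nor the waiting times are bounded. If $\sigma_i(k)=k$ and the components are updated one at a time with $\omega=1$, in a fixed order that is repeated, we speak of a \emph{cyclic} (Gauss--Seidel) run.

The classical theory \cite{cm,baudet,fs} proves convergence for contractions in weighted maximum norms, even without consistent reads. By comparison of norms it covers Lipschitz constants below $n^{-1/p}$ in the $p$-norm. The analyses in inner product norms in \cite{arock,fj,carson} use random updates and bounded delays. Weighted $1$-norms are used for randomized and greedy relaxation in \cite{fs2}. For one sweep of a linear map, a logarithmic loss is known from triangular truncation \cite{kp,mathias,oswald}.

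This paper treats all norms and all Lipschitz maps. Theorem~\ref{thm:main} shows that, up to a fixed power, the admissible Lipschitz constant is governed by the distance from the norm to the weighted $p$-norms and by the number $\ln n/\max\{p,p/(p-1)\}$. In particular, weighted $1$-norms and maximum norms are, up to bounded factors, the only norms with a dimension-free guarantee. Theorems~\ref{thm:p} and~\ref{thm:two} give the order of the threshold for every $p$-norm and its leading constant for $p=2$.

Section~\ref{sec:pre} introduces a seminorm on sequences of iterates. Section~\ref{sec:main} contains the theorems and their consequences for the GNMS method. Examples are given in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

\textbf{Notation.} Throughout, $n\ge2$ and $t_+=\max\{t,0\}$. We write $e$ for the vector of ones, $e_i$ for the unit vectors, $1_S$ for the indicator vector of $S$, and $\ell_p^n=(\R^n,\|\cdot\|_p)$. For $1<p<\infty$ let
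$$p'=\frac p{p-1},\qquad p^*=\max\{p,p'\},\qquad J_p=\Bigl\lceil\frac{\log_2n}{p^*}\Bigr\rceil .$$
A \emph{weighted $p$-norm} is $\|Dx\|_p$ with $D$ positive diagonal. A norm is \emph{within a factor $d$} of it if $\|Dx\|_p\le\|x\|\le d\|Dx\|_p$ for all $x$. A norm is \emph{absolute} if $|x|\le|y|$ implies $\|x\|\le\|y\|$.

A \emph{path} is a finite sequence $x=(x^0,\dots,x^T)$. A \emph{family} is a set, possibly empty, of index intervals $I=[s,t]$, $s<t$, with disjoint interiors. We put $\Delta_Ix=x^t-x^s$.

\begin{lem}[\cite{moa}]\label{lem:maj}
Let $a,b\in\R^m$ be nonnegative. Suppose that for each $l$ the sum of the $l$ largest entries of $a$ is at most that of $b$. Then $a$ is entrywise at most some convex combination of permutations of $b$.
\end{lem}

\begin{lem}[\cite{bk}]\label{lem:hilb}
For $1<p<\infty$, the matrix with entries $1/(j-k)$ for $j\ne k$ and zero diagonal has norm $\pi\cot(\pi/(2p^*))\le2p^*$ on $\ell_p(\mathbb Z)$.
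\end{lem}

\begin{lem}[\cite{sw}]\label{lem:sw}
If $W$ is a nonnegative square matrix, then $\inf_D\|DWD^{-1}\|_p=\rho(W)$, where $D$ ranges over the positive diagonal matrices.
\end{lem}

For a real path $f$, a path $x$ in $\R^n$ and $\lambda\ge0$, define
$$V_\lambda(f)=\max_{\mathcal I}\sum_{I\in\mathcal I}(|\Delta_If|-\lambda),\qquad V_\lambda(x)=\sum_{i=1}^nV_\lambda(x_i),$$
where $\mathcal I$ ranges over all families. The function $\lambda\mapsto V_\lambda(x)$ is convex and piecewise affine with integer slopes, and it vanishes for large $\lambda$. Hence $V_\lambda(x)=\sum_j(b_j-\lambda)_+$ for a unique sequence $b_1\ge b_2\ge\dots\ge0$ with finitely many nonzero terms. For $1<p<\infty$ we set
\begin{equation}\label{eq:semi}
[x]_p^p=\sum_jb_j^p=p(p-1)\int_0^\infty\lambda^{p-2}V_\lambda(x)\,d\lambda .
\end{equation}
The quantity $V_\lambda(f)$ is the truncated variation \cite{loch}. Formula \eqref{eq:semi} is a version of the real interpolation norms used by Pisier and Xu \cite{px}.

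\begin{lem}\label{lem:basic}
{\rm(a)} $[\,\cdot\,]_p$ is a seminorm.
{\rm(b)} It does not increase if each $x_i$ is replaced by $x_i\circ\phi_i$ with $\phi_i$ nondecreasing.
{\rm(c)} Every family satisfies $\sum_I\|\Delta_Ix\|_p^p\le[x]_p^p$. If $x$ has a single jump $v$, then $[x]_p=\|v\|_p$.
\end{lem}

\begin{proof}
The function $[x]_p^p$ is convex, even and homogeneous of degree $p$, which gives (a). A nondecreasing map sends a family to a family, apart from degenerate intervals, which gives (b). For (c), integrate $\sum_{I,i}(|\Delta_Ix_i|-\lambda)_+\le V_\lambda(x)$. For a single jump, $V_\lambda(x)=\sum_i(|v_i|-\lambda)_+$.
\end{proof}

\begin{lem}\label{lem:dual}
For every path $z=(z^0,\dots,z^T)$ there is a path $g=(g^0,\dots,g^{T+1})$ with $g^0=g^{T+1}=0$ such that
$$\sum_{t=1}^T\langle g^t,z^t-z^{t-1}\rangle=[z]_p^p,\qquad [g]_{p'}\le2[z]_p^{p-1}.$$
\end{lem}

\begin{proof}
The inequality says $[g]_{p'}^{p'}\le2^{p'}[z]_p^p$. Both claims are therefore additive over components, and we may assume that $z$ is real. Let $b_j$ be its sequence from \eqref{eq:semi}. On each interval where $V_\lambda(z)$ is affine, fix a maximizing family $\mathcal I_\lambda$. Comparing slopes and intercepts gives
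$$\#\mathcal I_\lambda=\#\{j:b_j>\lambda\},\qquad\sum_{I\in\mathcal I_\lambda}|\Delta_Iz|=\sum_{b_j>\lambda}b_j .$$
Put $g_\lambda^t=\operatorname{sign}\Delta_Iz$ if $[t-1,t]\subset I\in\mathcal I_\lambda$, and $g_\lambda^t=0$ otherwise. Then $g=(p-1)\int_0^\infty\lambda^{p-2}g_\lambda\,d\lambda$ satisfies the identity.

The part of this integral over $(0,\mu)$ is bounded in modulus by $\mu^{p-1}$. The rest has total variation at most $2\sum_j(b_j^{p-1}-\mu^{p-1})_+$. With $\nu=2\mu^{p-1}$ we get $V_\nu(g)\le\sum_j(2b_j^{p-1}-\nu)_+$. By \eqref{eq:semi}, $[g]_{p'}^{p'}\le2^{p'}\sum_jb_j^p$.
\end{proof}

Let $S^r_m(x)$ be the maximum of $\sum_I\|\Delta_Ix\|_r$ over families of at most $m$ intervals. Here all components use the same family. Clearly $S^r_{lm}\le lS^r_m$.

\begin{lem}\label{lem:scales}
Let $1<r<\infty$, and let $R\ge2^{r'}$ and $J\ge\log_Rn$ be integers. Every path $x$ in $\R^n$ satisfies
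$$\Bigl(\sum_{k\ge0}\bigl(R^{-k/r'}S^r_{R^k}(x)\bigr)^r\Bigr)^{1/r}\le3J^{1/r}[x]_r .$$
\end{lem}

\begin{proof}
Fix a family of at most $m$ intervals, and pad the array $(|\Delta_Ix_i|)$ with zeros to size $m\times n$. Its $l$ largest entries sum to at most $lb_l+V_{b_l}(x)=b_1+\dots+b_l$. The sum of the $r$-norms of the rows is a convex and monotone function of the array. By Lemma~\ref{lem:maj} it is at most its value at some arrangement of $b_1,\dots,b_{mn}$. Separate the $m$ largest entries and apply H\"older's inequality to the others:
\begin{equation}\label{eq:Sm}
S^r_m(x)\le\sum_{j\le m}b_j+m^{1/r'}\Bigl(\sum_{m<j\le mn}b_j^r\Bigr)^{1/r}.
\end{equation}
Take $m=R^k$ and divide by $R^{k/r'}$. Let $a_l$, $l\ge0$, be the $r$-norm of the $b_j$ with $R^{l-1}<j\le R^l$. The first term becomes at most $\sum_{l\le k}2^{l-k}a_l$, and the $r$-norm of this sequence in $k$ is at most $2[x]_r$. Each $j$ lies in at most $J$ of the ranges $R^k<j\le R^kn$. So the second terms have $r$-norm at most $J^{1/r}[x]_r$.
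\end{proof}

\section{The asynchronous method and its convergence analysis}\label{sec:main}

Let $X=(\R^n,\|\cdot\|)$. The \emph{threshold} $\theta(X)$ is the largest $t\in[0,1]$ with the following property: whenever $F$ has Lipschitz constant less than $t$ in $X$, every run of Algorithm~\ref{alg:async} converges to the fixed point of $F$. The \emph{cyclic threshold} $\theta_c(X)$ is defined in the same way, using the cyclic runs for all orderings of the components. Thus $\theta\le\theta_c$.

A diagonal change of variables maps runs to runs. Hence both thresholds are invariant under diagonal scaling. They change by a factor of at most $d$ if the norm is replaced by one lying between $\|\cdot\|$ and $d\|\cdot\|$. Denote
$$\delta(X)=\inf\{dJ_p:\ 1<p<\infty,\ \|\cdot\|\text{ is within a factor $d$ of a weighted $p$-norm}\}.$$

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for every $n\ge2$ and every norm on $\R^n$,
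$$\frac1{161\,\delta(X)}\le\theta(X)\le\frac2{\delta(X)^{1/C}} .$$
If the norm is absolute, the same bounds hold for $\theta_c(X)$.
\end{thm}

\begin{thm}\label{thm:p}
For $1<p<\infty$ and $n\ge2$,
$$\frac1{161J_p}\le\theta(\ell_p^n)\le\theta_c(\ell_p^n)\le\frac6{J_p}.$$
\end{thm}

\begin{thm}\label{thm:two}
As $n\to\infty$, both $1/\theta(\ell_2^n)$ and $1/\theta_c(\ell_2^n)$ equal $\frac2\pi\ln n+O(\sqrt{\ln n})$.
\end{thm}

We prove Theorem~\ref{thm:p} first. Call $\Gamma$ a \emph{transfer constant} for $\ell_p^n$ if, for paths of any length,
\begin{equation}\label{eq:transfer}
\|z^s-z^t\|_p\le\|x^s-x^t\|_p\ \text{ for all }s,t\quad\Longrightarrow\quad[z]_p\le\Gamma[x]_p .
\end{equation}

\begin{lem}\label{lem:conv}
Let $\Gamma$ be a transfer constant for $\ell_p^n$, and let $F$ be $L$-Lipschitz in $\ell_p^n$ with $L<1$ and $\Gamma L<1$. Then every run of Algorithm~\ref{alg:async} converges to the fixed point $x^*$.

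Suppose also that $0=k_0<k_1<\cdots$, and that for all $i,j$ there is $k<k_{j+1}$ with $\omega_i^k=1$ and $\sigma_i(k)\ge k_j$. Then
$$\|x^k-x^*\|_p\le\frac{(\Gamma L)^j}{1-\Gamma L}\,\|F(x^0)-x^0\|_p\qquad(k\ge k_j).$$
\end{lem}

\begin{proof}
Put $z^t=F(x^t)$ and $z^{-1}=x^0$. Define random indices by $\phi_i(0)=-1$ and, independently at each step, $\phi_i(k+1)=\sigma_i(k)$ with probability $\omega_i^k$ and $\phi_i(k+1)=\phi_i(k)$ otherwise. Each $\phi_i$ is nondecreasing because $\sigma_i$ is. By \eqref{eq:async}, $x_i^k=\mathbb E\,z_i^{\phi_i(k)}$. For $x=(x^0,\dots,x^T)$, Lemma~\ref{lem:basic} and \eqref{eq:transfer} give
$$[x]_p\le[(z^{-1},z^0,\dots,z^T)]_p\le\|F(x^0)-x^0\|_p+\Gamma L[x]_p .$$
So $[x]_p\le\|F(x^0)-x^0\|_p/(1-\Gamma L)$ for every $T$. By Lemma~\ref{lem:basic}(c), $\{x^k\}$ is a Cauchy sequence. Let $\bar x$ be its limit. Then $x_i^{k+1}-x_i^k=\omega_i^k(F_i(\bar x)-\bar x_i+o(1))$, and $\sum_k\omega_i^k=\infty$ forces $F(\bar x)=\bar x$.

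Under the extra assumption, $\phi_i(k)\ge k_j$ for all $k\ge k_{j+1}$. Hence
$$[(x^{k_{j+1}},\dots,x^T)]_p\le[(z^{k_j},\dots,z^T)]_p\le\Gamma L\,[(x^{k_j},\dots,x^T)]_p .$$
Iterate this, use Lemma~\ref{lem:basic}(c), and let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:p}]
We show that $161J_p$ is a transfer constant, by an estimate in the manner of Young's integration theory \cite{young,loch}. Let $x,z$ be as in \eqref{eq:transfer}, and take $g$ from Lemma~\ref{lem:dual}. With $z^{-1}=z^0$, summation by parts gives
$$[z]_p^p=\sum_{t=0}^T\langle g^t,z^t-z^{t-1}\rangle=\sum_{t=0}^T\langle z^0-z^t,g^{t+1}-g^t\rangle .$$
Put $(f^t,h^t)=(z^0-z^t,g^t)$ if $p\ge2$, and $(f^t,h^t)=(g^t,z^{t-1})$ if $p<2$. In both cases $f^0=0$ and $[z]_p^p=\sum_{t=0}^T\langle f^t,h^{t+1}-h^t\rangle$. Let $r=p^*$ and $R=\lceil2^r\rceil$. Then $R^{1/r}\le\sqrt5$ and $J_p\ge\log_Rn$.

The numbers $\lambda_k=R^{-k}S^r_{R^k}(f)$ decrease to zero. Define a step path $f_k$ as follows. It starts at $0$, keeps its value until $f$ is at $r$-distance more than $\lambda_k$ from it, and is then reset to the current value of $f$. There are fewer than $R^k$ resets, by the definition of $\lambda_k$. In particular $f_0=0$, and $f=\sum_{k\ge0}(f_{k+1}-f_k)$.

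The path $f_{k+1}-f_k$ has $r$-norm at most $2\lambda_k$ and consists of at most $2R^{k+1}$ constant pieces. The increments of $h$ telescope on each piece, so
$$[z]_p^p\le4\sum_{k\ge0}\lambda_kS^{r'}_{R^{k+1}}(h)
=4R^{1/r}\sum_{k\ge0}\bigl(R^{-k/r'}S^r_{R^k}(f)\bigr)\bigl(R^{-(k+1)/r}S^{r'}_{R^{k+1}}(h)\bigr).$$
By assumption $S^p_m(z)\le S^p_m(x)$. Apply H\"older's inequality, and then Lemma~\ref{lem:scales} to $x$ with exponent $p$ and to $g$ with exponent $p'$. This yields
$$[z]_p^p\le36\sqrt5\,J_p[x]_p[g]_{p'}\le161J_p[x]_p[z]_p^{p-1}.$$
Lemma~\ref{lem:conv} now gives the lower bound.

For the upper bound we use the Hilbert matrix, as in \cite{kp}. Let $s_j=\sum_{k\ne j}|j-k|^{-1}$, with $1\le j,k\le n$, so that $s_j\ge\ln n$. Define
\begin{equation}\label{eq:K1}
K_{jk}=\frac1{s_j(j-k)}\quad(j\ne k),\qquad K_{jj}=0 .
\end{equation}
By Lemma~\ref{lem:hilb}, $\|K\|_p\le2p^*/\ln n$. Moreover,
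\begin{equation}\label{eq:flip}
\sum_{k<j}K_{jk}-\sum_{k\ge j}K_{jk}=1\qquad(j=1,\dots,n).
\end{equation}
So one sweep of $F(x)=Kx$ in the natural order maps $-e$ to $e$, and the next one maps $e$ to $-e$. Hence $\theta_c(\ell_p^n)\le\min\{1,2p^*/\ln n\}$. This is at most $6/J_p$, because $\log_2n/p^*\ge J_p/2$ when $J_p\ge2$.
\end{proof}

The converse part of Theorem~\ref{thm:main} rests on the next lemma. It says that if cyclic runs converge, then the norm of a sum of disjointly supported vectors is essentially determined by the norms of the terms.

\begin{lem}\label{lem:exchange}
Let the norm of $X$ be absolute. Let $u_1,\dots,u_m,v_1,\dots,v_m$ have pairwise disjoint supports, with $\|v_j\|\le\|u_j\|$ for all $j$. Then
$$\theta_c(X)^2\,\Bigl\|\sum_jv_j\Bigr\|\le20\,\Bigl\|\sum_ju_j\Bigr\| .$$
\end{lem}

\begin{proof}
We may assume that $0<\|u_1\|\le\dots\le\|u_m\|$, that $\|\sum u_j\|=1$, and that $\|\sum v_j\|=2G+2$ with $G>0$. All $v_j$ have norm at most $1$. Replace $v_m$ by $0$. Let $k$ be the first index for which $a=\sum_{j\le k}v_j$ has norm at least $G$. Then $\|a\|\le G+1$, so $b=\sum_{j>k}v_j$ also has norm at least $G$.

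Choose a linear functional $\ell_a$ of norm one with $\ell_a(a)=\|a\|$ that depends only on the components in the support of $a$. Choose $\ell_b$ likewise. With $\eps=G^{-1/2}$, the map
$$F^{(1)}(x)=-\frac{\ell_b(x)}{\eps\|b\|}\sum_{j\le k}u_j+\frac{\ell_a(x)}{\eps\|a\|}\sum_{j>k}u_j$$
is $2\eps$-Lipschitz.

For $1\le j<m$ let $w_j=\sum_{l\le j}u_l-\sum_{l>j}u_l$. We have $\|w_l-w_j\|\ge2\|u_l\|$ for $j<l$, and $\|w_l+w_j\|\ge2\|u_m\|$ for all $j,l<m$. Therefore the open balls with centres $\pm w_j$ and radii $\|u_j\|$ are disjoint. Let $P$ be the coordinate projection onto the support of $\sum u_j$, and put
$$F^{(2)}(x)=\eps\sum_{j<m}\Bigl[\Bigl(1-\frac{\|Px-w_j\|}{\|u_j\|}\Bigr)_+-\Bigl(1-\frac{\|Px+w_j\|}{\|u_j\|}\Bigr)_+\Bigr]v_j .$$
This is a sum of $\eps$-Lipschitz bumps that are nonzero on disjoint open convex sets. Cutting a segment at the boundaries of these sets shows that $F^{(2)}$ is $\eps$-Lipschitz. Thus $F=F^{(1)}+F^{(2)}$ is odd and $3\eps$-Lipschitz.

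Start at $x^0=-\sum_j(u_j+\eps v_j)$. Sweep through the supports of $u_1,v_1,u_2,v_2,\dots$, and then through the remaining components, which stay zero. Three facts describe the sweep.
\begin{itemize}
\item While the support of $u_j$ with $j\le k$ is updated, $\ell_b(x)=-\eps\|b\|$. So $-u_j$ becomes $u_j$.
\item While the support of $v_j$ is updated, $Px=w_j$. So $-\eps v_j$ becomes $\eps v_j$.
\item While the support of $u_j$ with $j>k$ is updated, $\ell_a(x)=\eps\|a\|$. So $-u_j$ becomes $u_j$.
\end{itemize}
The sweep ends at $-x^0\ne x^0$. Since $F$ is odd, the next sweep returns to $x^0$. Hence $\theta_c(X)\le3\eps$, and $\theta_c(X)^2(2G+2)\le18+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from Theorem~\ref{thm:p} and the comparison of norms. In particular, both thresholds are positive.

We prove the upper bound first for $t=\theta_c(X)$ and an absolute norm. Steps 1 and 2 are a finite-dimensional form of Zippin's argument \cite{zippin}. Write $a\preceq b$ if $a\le(2/t)^{C_0}b$ for an absolute constant $C_0$, and $a\approx b$ if $a\preceq b\preceq a$. Scale the components so that $\|e_i\|=1$. We claim that
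\begin{equation}\label{eq:claim}
\|x\|\approx\|x\|_p\quad\text{for some }p\in[1,\infty]\text{ and all }x.
\end{equation}
This is clear for $n<4$, since $\|x\|_\infty\le\|x\|\le\|x\|_1$. Let $n\ge4$.

\emph{Step 1: indicator vectors.} The function $\varphi(k)=\max_{|S|=k}\|1_S\|$ is nondecreasing and subadditive. If $|S|=|S'|$, apply Lemma~\ref{lem:exchange} to the unit vectors in $S\setminus S'$ and in $S'\setminus S$. It gives $\|1_{S'}\|\le(1+20t^{-2})\|1_S\|$. Hence $\|1_S\|\approx\varphi(|S|)$.

If $2kl\le n$, choose $k$ disjoint sets $S_j$ of size $l$ and $k$ further indices $i_j$. Apply Lemma~\ref{lem:exchange} in both directions to suitable multiples of $1_{S_j}$ and $\varphi(l)e_{i_j}$. This gives $\varphi(kl)\approx\varphi(k)\varphi(l)$.

Let $2^T$ be the largest power of two not exceeding $n/2$. Define $p\in[1,\infty]$ by $\varphi(2^T)=2^{T/p}$, and put $h(i)=\ln(2^{-i/p}\varphi(2^i))$ for $0\le i\le T$. Then $h(T)=0$ and
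$$|h(i+j)-h(i)-h(j)|\le\eta\quad(i+j\le T),\qquad\text{where }\exp(\eta)\preceq1 .$$
Let $H=\max|h|$. For $i\le T/2$, the choice $j=i$ gives $|h(i)|\le(H+\eta)/2$. For $i>T/2$, the choice $j=T-i$ then gives $|h(i)|\le(H+3\eta)/2$. So $H\le3\eta$. By monotonicity and subadditivity, $\varphi(k)\approx k^{1/p}$ for all $k\le n$.

\emph{Step 2: all vectors.} If $p=\infty$, then \eqref{eq:claim} follows from $\|x\|_\infty\le\|x\|\le\varphi(n)\|x\|_\infty$. Let $p<\infty$ and $m=\lfloor n/4\rfloor$. Suppose that $\|x\|_p=1$ and that $x$ has at most $m$ nonzero entries.

Outside the support of $x$, choose disjoint sets $S_j$ of sizes $\lceil2m|x_j|^p\rceil$. This is possible because the sizes sum to at most $3m$. The vectors $u_j=(2m)^{-1/p}1_{S_j}$ satisfy $|x_j|\preceq\|u_j\|$. Lemma~\ref{lem:exchange} gives $\|x\|\preceq\|\sum u_j\|\preceq1$.

Now use the sizes $\lfloor2m|x_j|^p\rfloor$, whose sum is at least $m$. Then $\|u_j\|\preceq|x_j|$, and the lemma gives $1\preceq\|\sum u_j\|\preceq\|x\|$. Every vector is a sum of at most seven disjointly supported vectors with at most $m$ nonzero entries. This proves \eqref{eq:claim}.

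\emph{Step 3: the exponent.} By \eqref{eq:claim}, the norm is within a factor $d\preceq1$ of a weighted $p$-norm. After doubling $d$ we may assume $1<p<\infty$. Theorem~\ref{thm:p} gives $t/d\le\theta_c(\ell_p^n)\le6/J_p$. So $\delta(X)\le dJ_p\le6d^2/t\preceq1$, which is the upper bound for absolute norms.

\emph{Step 4: arbitrary norms.} We show that every coordinate projection $P_S$ has norm at most $2/\theta(X)$. Let $\|v\|=1$, $a=P_Sv$ and $b=v-a$, and suppose that $\|a\|>2$. Take a functional $\ell$ of norm $2/\|a\|$ with $\ell(a)=2$. Then $F(x)=\ell(x)v$ is a contraction, and $\beta=\ell(b)=\ell(v)-2<-1$.

On the vectors $\xi a+\zeta b$, the simultaneous updates of $S$ and of its complement act as
$$(\xi,\zeta)\mapsto(2\xi+\beta\zeta,\zeta)\quad\text{and}\quad(\xi,\zeta)\mapsto(\xi,2\xi+\beta\zeta).$$
These maps are invertible, with eigenvalues $1,2$ and $1,\beta$. They have no common nonzero fixed vector, because $F$ has none. So from any nonzero state, repeating one of them leads to a state of norm at least $1$. Alternate such stretches with one application of each map. This run does not tend to $0$, and hence $\theta(X)\le2/\|a\|$, as required.

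It follows that the absolute norm $\|x\|_Y=\max_{|y|\le|x|}\|y\|$ lies between $\|x\|$ and $4\|x\|/\theta(X)$. Thus $\theta_c(Y)\ge\theta(X)^2/4$ and $\delta(X)\le4\delta(Y)/\theta(X)$. The absolute case, applied to $Y$, completes the proof.
\end{proof}

\begin{cor}\label{cor:class}
Let $X_n$ be $\R^n$ with an arbitrary norm, for each $n\ge2$.
\begin{itemize}
\item[\rm(a)] $\inf_n\theta(X_n)>0$ if and only if each $X_n$ is within a factor $O(1)$ of a weighted $1$-norm or a weighted maximum norm.
\item[\rm(b)] $\theta(X_n)\ge(\ln n)^{-O(1)}$ as $n\to\infty$ if and only if $X_n$ is within a factor $(\ln n)^{O(1)}$ of a weighted $p_n$-norm, for some $p_n$.
\item[\rm(c)] Every absolute norm satisfies $\frac1{161}(\theta_c/2)^C\le\theta\le\theta_c$. So for absolute norms, {\rm(a)} and {\rm(b)} also hold for $\theta_c$.
\end{itemize}
\end{cor}

\begin{proof}
The $p$-norm is within a factor $n^{1/p^*}\le2^{J_p}$ of a multiple of the $1$-norm or of the maximum norm. Also $1\le J_p\le\log_2n$, and $J_p=1$ for $p$ near $1$ or $\infty$. Now apply Theorem~\ref{thm:main}.
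\end{proof}

Theorem~\ref{thm:two} needs a sharper transfer constant, which comes from an isoperimetric inequality. For a path $h^t=(\xi^t,\zeta^t)$ in $\R^n\times\R^n$, let $\cA(h)=\oint\langle\zeta,d\xi\rangle$, taken along the closed polygon through its points. This area is translation invariant, and it is additive when a polygon is cut along a chord. For a triangle, its modulus is at most half the product of two side lengths. In the next lemma and its proof, all norms are Euclidean.

\begin{lem}\label{lem:area}
Let $h,w$ be paths in $\R^{2n}$ with $\|h^s-h^t\|\le\|w^s-w^t\|$ for all $s,t$. For $R>1$ and $0<\eps<1$,
$$|\cA(h)|\le a\,[w]_2^2,\qquad a=\frac{(\ln R+9)\ln(2R\sqrt{2n}/\eps)}{\pi(1-\eps)^2\ln R}.$$
\end{lem}

\begin{proof}
Call a set of indices \emph{$\lambda$-separated} if its consecutive elements have $w$-distance at least $\lambda$. Its area means the area of the corresponding subpath of $h$. Put $\Lambda=R\lambda$.

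\emph{Step 1: one range of scales.} Let $G$ be $\lambda$-separated, with all its points at $w$-distance less than $\Lambda$ from the first one. Let $E$ be the maximum of $\sum_I\|\Delta_Iw\|^2$ over families with endpoints in $G$. We claim that
\begin{equation}\label{eq:group}
|\cA(G)|\le\frac E\pi\Bigl(\ln R+\frac{17}3\Bigr).
\end{equation}
Assume that $G$ has at least two points, and translate $h$ so that it vanishes at the first one. Give the $j$th point the time $t_j$ equal to the above maximum for the first $j$ points. For $i<j$, the difference $t_j-t_i$ is at least the squared $w$-distance of the two points. In particular $t_{j+1}-t_j\ge\lambda^2$.

Let $u_1$ interpolate $h$ linearly at these times and be constant outside $[0,E]$. Then $\|u_1'\|\le1/\lambda$. Also $\|u_1(s')-u_1(s)\|^2\le s'-s$ for $0\le s<s'\le E$. To see this, round $s$ and $s'$ at random to adjacent nodes, preserving their means and their order, and use Jensen's inequality. Therefore
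$$\Phi_1(t):=\int_\R\|u_1(s+t)-u_1(s)\|^2ds\le\min\{Et,\ Et^2/\lambda^2\}.$$
Let $u$ agree with $u_1$ up to time $E$, return linearly to $0$ on $[E,2E]$, and then stay at $0$. It traces the closed polygon. Define $\Phi$ from $u$ as $\Phi_1$ was defined from $u_1$. With $r^2=\min\{E,\Lambda^2\}$ we have $\int\|(u-u_1)'\|^2\le1$ and $\int\|u\|^2\le\frac43Er^2$. Hence
$$\Phi(t)\le\Phi_1(t)+2t\sqrt{Et}+t^2,\qquad\Phi(t)\le\tfrac{16}3Er^2 .$$
Use the first bound for $t\le r^2$ and the second for $t>r^2$. This gives
$$\int_0^\infty\Phi(t)\,t^{-2}dt\le E\bigl(1+2\ln R+4+1+\tfrac{16}3\bigr).$$
Let $\hat u(\nu)=\int u(s)\exp(-\mathrm i\nu s)\,ds$. Plancherel's theorem and $\int_0^\infty2(1-\cos\nu t)\,t^{-2}dt=\pi|\nu|$ give the classical bound of the area by the Douglas integral,
$$|\cA(G)|\le\frac1{4\pi}\int_\R|\nu|\,\|\hat u(\nu)\|^2d\nu=\frac1{2\pi}\int_0^\infty\Phi(t)\,t^{-2}dt .$$
This proves \eqref{eq:group}.

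\emph{Step 2: passing from $\lambda$ to $\Lambda$.} Let $\cA^*(\lambda)$ be the largest modulus of the area of a $\lambda$-separated set. Cut such a set into consecutive groups, starting a new group at the first point whose $w$-distance from the start of the current group is at least $\Lambda$. The starting points form a $\Lambda$-separated set. Let $l$ be the sum of its consecutive $w$-distances.

The area of the whole set is the area of the starting points, plus the areas of the groups, plus one triangle for each group. The triangle is formed by the first and last points of the group and the cyclically next starting point. The triangles contribute at most $\Lambda l$ in total, because the closing chord has length at most $l$.

To bound $l$ and the sum $\bar E$ of the numbers $E$ of the groups, put $\mu_0=\eps\lambda/\sqrt{2n}$ and
$$\Psi(v)=2\sum_{i=1}^{2n}\int_{\mu_0}^{2\Lambda}(|v_i|-\mu)_+d\mu,\qquad Z(\lambda)=2\int_{\mu_0}^{2\Lambda}V_\mu(w)\,d\mu .$$
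Every family satisfies $\sum_I\Psi(\Delta_Iw)\le Z(\lambda)$. For $\|v\|\le2\Lambda$ we have $\Psi(v)=\sum_i(|v_i|-\mu_0)_+^2$, and so $\|v\|\le\Psi(v)^{1/2}+\eps\lambda$.

The groups contain at most $\bar E/\lambda^2$ steps, so the families attaining $\bar E$ have at most that many intervals in total. Minkowski's inequality gives $\bar E^{1/2}\le Z(\lambda)^{1/2}+\eps\bar E^{1/2}$. For $\|v\|\ge\Lambda$, convexity gives
$$\Psi(v)\ge\frac{\|v\|}\Lambda\Psi\Bigl(\frac{\Lambda v}{\|v\|}\Bigr)\ge(1-\eps)^2\Lambda\|v\| .$$
Thus both $\bar E$ and $\Lambda l$ are at most $Z(\lambda)/(1-\eps)^2$. Since $17/3+\pi<9$,
$$\cA^*(\lambda)-\cA^*(R\lambda)\le\frac{\ln R+9}{\pi(1-\eps)^2}Z(\lambda).$$

\emph{Step 3: integration.} The function $\cA^*$ vanishes for large $\lambda$. For small $\lambda$ it is a constant not less than $|\cA(h)|$. Integrate the last inequality against $d\lambda/\lambda$. The left side gives at least $|\cA(h)|\ln R$. On the right, $\int_0^\infty Z(\lambda)\,d\lambda/\lambda=\ln(2R\sqrt{2n}/\eps)\,[w]_2^2$.
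\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $x,z$ be as in \eqref{eq:transfer} with $p=2$. Take $g$ from Lemma~\ref{lem:dual} and $a$ from Lemma~\ref{lem:area}, and put $\zeta=g/(8a)$. Let $h$ be the staircase
$$(z^0,\zeta^0),\ (z^0,\zeta^1),\ (z^1,\zeta^1),\ \dots,\ (z^T,\zeta^T),\ (z^T,\zeta^{T+1}),$$
and let $w$ be the same staircase with $x$ in place of $z$. Then
$$\frac{[z]_2^2}{8a}=\cA(h)\le a[w]_2^2\le a[x]_2^2+\frac{[z]_2^2}{16a}.$$
So $4a$ is a transfer constant. With $\ln R=\sqrt{\ln n}$ and $\eps=1/\ln(8n)$, we have $4a=\frac2\pi\ln n+O(\sqrt{\ln n})$. By Lemma~\ref{lem:conv}, $1/\theta(\ell_2^n)\le4a$.

For the converse, let
\begin{equation}\label{eq:K2}
U_{jk}=\frac1{n\sin\bigl(\pi(j-k-\frac12)/n\bigr)},\qquad
\kappa_n=\frac1n\sum_{l=1}^n\csc\frac{(2l-1)\pi}{2n},\qquad K=\frac U{\kappa_n}.
\end{equation}
The number $\kappa_n=\frac2\pi\ln n+O(1)$ is familiar from triangular truncation \cite{mathias}. A geometric sum gives
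$$\mathrm iU_{jk}=\frac1n\sum_{l=1}^n\exp\Bigl(\frac{\mathrm i\pi(2l-1)(j-k-\frac12)}n\Bigr).$$
So $U$ is unitarily similar to a diagonal matrix with entries of modulus one, and $\|K\|_2=1/\kappa_n$. The entry $U_{jk}$ is positive for $k<j$ and negative for $k\ge j$, and every row of $|U|$ sums to $\kappa_n$. Hence \eqref{eq:flip} holds, and $\theta_c(\ell_2^n)\le1/\kappa_n$.
\end{proof}

We now return to the GAVEs.

\begin{cor}\label{cor:gnms}
Let $1<p<\infty$ and $\rho(W_p)<\theta(\ell_p^{2n})$. Then \eqref{eq:gave} has a unique solution $x^*$, and every run of Algorithm~\ref{alg:async} for the GNMS map \eqref{eq:gnms} converges to $(Q^{-1}|x^*|,x^*)$. The assumption holds if
$$\rho(W_p)<\frac1{161\lceil\log_2(2n)/p^*\rceil}.$$
For $p=2$, each fixed $\eps>0$ and all large $n$, it holds if $\rho(W_2)\le(\pi/2-\eps)/\ln n$.
\end{cor}

\begin{proof}
Subtract \eqref{eq:gnms} at two points and take norms, as in \cite{lc}. The differences satisfy
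$$(\|\Delta y^+\|_p,\|\Delta x^+\|_p)^\top\le W_p(\|\Delta y\|_p,\|\Delta x\|_p)^\top .$$
By Lemma~\ref{lem:sw}, the map has Lipschitz constant less than $\theta(\ell_p^{2n})$ in a weighted $p$-norm on $\R^{2n}$. Its fixed points are exactly the pairs $(Q^{-1}|x|,x)$ with $x$ solving \eqref{eq:gave}. The last two statements follow from Theorems~\ref{thm:p} and~\ref{thm:two}.
\end{proof}

\begin{rem}
The condition $\rho(|A^{-1}B|)<1$ of \cite{rhf} says that $A^{-1}B$ is a contraction in a weighted maximum norm, or equivalently in a weighted $1$-norm. These are the two kinds of norm in Corollary~\ref{cor:class}(a). Hence, in any norm with $\theta(X)\ge t$, we have $\rho(|A^{-1}B|)\le C(t)\|A^{-1}B\|$, with $C(t)$ independent of $n$. The condition $\rho(W_2)<1$ of \cite{lc} belongs to the logarithmic class of Corollary~\ref{cor:class}(b).
\end{rem}

\begin{rem}
The lower bounds on $\theta$ use consistent reads in chronological order, and they are not claimed for the larger model of \cite{cm}. Their numerical constants are not optimized, so they improve on the classical bound only for large $n$. The upper bound in Theorem~\ref{thm:main} concerns the class of all Lipschitz maps. For splitting maps of GAVEs, sharpness is proved here only in the $p$-norms.
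\end{rem}

\section{Examples}\label{sec:ex}

Both examples are exact and need no computation.

\begin{exam}\label{ex:gave}
Let $K$ be given by \eqref{eq:K1} or \eqref{eq:K2}. Take $A=I$, $B=K$ and $c=e-Ke$. With $M=Q=Q_1=I$ and $\tau=1$, the $x$-part of \eqref{eq:gnms} is the Picard map $K|x|+c$, and $\rho(W_p)=\|K\|_p$. For $x\ge0$ this map equals $e+K(x-e)$. By \eqref{eq:flip}, the sweeps in the natural order starting from $x^0=0$ alternate between $0$ and $2e$.

So the bound on $\rho(W_p)$ in Corollary~\ref{cor:gnms} cannot be raised above $2p^*/\ln n$, and the constant $\pi/2$ for $p=2$ cannot be increased. For $n=2$, \eqref{eq:K2} gives
$$B=\frac12\begin{bmatrix}-1&-1\\1&-1\end{bmatrix},\qquad c=\begin{bmatrix}2\\1\end{bmatrix},\qquad\|A^{-1}B\|_2=\frac1{\sqrt2}.$$
The unique solution is $(1,1)^\top$, and the cyclic iterates go round it through $(0,0)$, $(2,0)$, $(2,2)$, $(0,2)$.
\end{exam}

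\begin{exam}
Let $X=\R^{2n}$ with $\|(x,y)\|=\|x\|_1+\|y\|_\infty$. Each of the two parts has a dimension-free threshold. Lemma~\ref{lem:exchange}, with $v_j=(e_j,0)$ and $u_j=(0,e_j)$, gives $\theta_c(X)\le\sqrt{20/n}$. The norm is within a factor $\sqrt{2n}$ of a weighted $2$-norm, so $1/\theta(X)=O(\sqrt n\ln n)$. Thus combining the two best norms gives a threshold of order $n^{-1/2}$, up to a logarithm, with or without delays.
\end{exam}

\section{Conclusions}\label{sec:con}

For asynchronous iterations with ordered consistent reads, the contraction constant needed in a given norm is determined, up to a fixed power, by the geometric quantity $\delta(X)$. For absolute norms, cyclic Gauss--Seidel runs already force the same restriction. In the $2$-norm the threshold is asymptotic to $\pi/(2\ln n)$, and the GNMS method for GAVEs attains it. The best exponent in Theorem~\ref{thm:main} remains open. So does the question whether $\theta(\ell_2^n)=1/\kappa_n$ for every $n$.

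\end{document}
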